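# Fish Schools That Flee an Attractive Stimulus: Limits of Reduced-Order Prediction and Control

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how far the reduced-order models of Ogura and Wakamiya for the fish schooling model of Gautrais et al. can be improved. These models see a school only through its mass center, directions, attraction forces, and interaction network. We prove that such data do not determine even the sign of the long-run response to a stimulus.

Our setting is the noise-free model with a weak common stimulus and aligned, linearly stable schools of identical fish. The long-run response is then a $2\times2$ turning gain, which we express through a matrix-valued centrality. With the schooling parameters of Ogura and Wakamiya, any finitely many real matrices whose eigenvalues have real parts below $39/122$ are the gains of stable schools with identical data.

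Consequently, no predictor using these data has a uniformly bounded normalized error. Some pairs of linearized schools with identical data admit no common linear time-invariant stabilizing controller. There is also a school that stably swims straight away from a stimulus attracting every one of its members. The schools constructed are very large, so the results are obstructions to general guarantees and do not describe typical schools.

## 1. Introduction

Animal groups coordinate their motion through local rules, and these rules shape how a group responds to a stimulus applied to its members. Fish schools are a standard example. They are commonly modeled by zones of repulsion, orientation, and attraction [2, 3], and their guidance by visual stimuli is an active subject [4]. Real-time guidance calls for a model much smaller than the school.

Ogura and Wakamiya [1] supplied such models for model predictive control (MPC). They replace the school by its mass center and one direction, and aggregate the forces on individuals with nonnegative weights. They bound the error made in one step, and improve the bound by taking the weights to be the normalized eigenvector centrality of the orientation network. They leave open error bounds over longer horizons and a tracking guarantee.

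For every choice of weights, the stimulus turns their reduced model toward itself, as it does each fish. One might expect that better weights, or a richer model built from the same information, would only need to correct the rate of turning. We show that this is false, even without noise and for perfectly aligned, linearly stable schools of identical fish.

We make three contributions, all for weak stimuli. First, we compute the long-run turning gain of such a school. It equals the coefficient proposed in [1] when attraction is inactive, and it is positive semidefinite when the school lies in a plane parallel to its heading. Second, we show that in three dimensions every $2\times2$ matrix, after scaling by a small positive number, is a turning gain. So is every Hurwitz matrix. Any finitely many of these gains occur with identical reduced data. Third, we deduce a lower bound for all predictors using those data, the existence of a school that flees its stimulus, and an impossibility result for linear feedback.

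Section 2 discusses earlier work, and Section 3 defines the model and the turning gain. Section 4 states the results. Section 5 constructs the schools and discusses the scope of the results. The appendices contain the main proofs.

## 2. Related Work

The closest work is [1]. Its weighting is related to the conserved left-eigenvector average of linear consensus [5] and to spectral reduction of network dynamics [6]. Our Theorem 4.1 extends that conservation argument to include attraction.

The response of flocks to external influence has mostly been studied for pure alignment. Pearce and Giomi [7] found that the mean curvature of a Vicsek flock is proportional to the torque applied by its leaders. Kyriakopoulos et al. [8] studied a uniform external field. Motion against an applied force, called absolute negative mobility, is known for other nonequilibrium systems [9, 10]. We know of no earlier example for a zonal school of identical individuals.

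Linearized attraction is a matrix-weighted consensus term [11] of the directed bearing type studied by Zhao and Zelazo [12]. Our construction uses the fact, due to Ballantine [13], that products of positive definite matrices can be rotations; see also Abdelgalil and Georgiou [14]. The work here lies in realizing such products within the zonal geometry while keeping the school stable. The determinant argument in Theorem 4.6 follows the classical steady-state sign condition for integral control [15].

## 3. Fish Schooling Model

### 3.1 Controlled Model

We use the noise-free controlled model of [1], with a common sensitivity $\xi\ge0$ and a common unit stimulus $u(k)$. Each fish $i\in\{1,\dots,N\}$, where $N\geq 2$, has a position $x_i\in\mathbb R^3$ and a unit direction $V_i$. It sees fish $j$ if the angle between $V_i$ and $x_j-x_i$ is at most $\psi$. The visible fish at distances in $(0,r_r]$, $(r_r,r_o]$, and $(r_o,r_a]$ form the sets $\mathcal N_{r,i}$, $\mathcal N_{o,i}$, and $\mathcal N_{a,i}$.

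Let $\phi(x)=x/\|x\|$ and $n_i=|\mathcal N_{o,i}|$. If $\mathcal N_{r,i}=\emptyset$, the desired direction is
$$
D_i=\sum_{j\in\mathcal N_{o,i}}V_j+\eta A_i+\xi u,\qquad A_i=\sum_{j\in\mathcal N_{a,i}}\phi(x_j-x_i),
$$
where $\eta>0$. A fish turns toward $D_i$ by at most a fixed positive angle per step. Neither repulsion nor this limit is active on the trajectories we consider. Hence
$$
x_i(k+1)=x_i(k)+hV_i(k),\qquad V_i(k+1)=\phi(D_i(k)),\tag{1}
$$
where $h$ is the distance traveled per step. Our examples use the values simulated in [1]:
$$
h=5,\quad \eta=1,\quad \psi=3\pi/4,\quad r_r=50,\quad r_o=750,\quad r_a=1000.\tag{2}
$$

### 3.2 Reduced Data

Let $c$ be the mass center. The *orientation network* has an edge $(i,j)$ when $j\in\mathcal N_{o,i}$. Its normalized eigenvector centrality $\beta$ is the stationary distribution of its random walk. The prediction models of [1] are
$$
\hat c(k+1)=\hat c(k)+h\hat V(k),\qquad
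\hat V(k+1)=\|\hat V(k)\|\,\phi\Bigl(\hat V(k)+\sum_i\frac{\alpha_i}{n_i}\bigl(\eta A_i+\xi u(k)\bigr)\Bigr).\tag{3}
$$
Here $\alpha_i=1/N$ or $\alpha_i=\beta_i$, and $n_i$, $A_i$ are frozen at the observation time.

We call $c$, together with all the $V_i$, $A_i$, $\mathcal N_{o,i}$, and $\mathcal N_{a,i}$, the *reduced data*. They determine (3), as well as any variant weighted by another centrality of either interaction network.

### 3.3 Turning Gain

Fix a unit vector $e$, and let $P\colon\mathbb R^3\to e^\perp\cong\mathbb R^2$ be the orthogonal projection. A school with distinct positions and all $V_i=e$ is *steady* if:

- no fish has a repulsion neighbor or lies on the boundary of another's zone;
- the orientation network is strongly connected;
- $A_i=a_ie$ for scalars $a_i$ with $m_i:=n_i+\eta a_i>0$.

Without a stimulus, a steady school translates rigidly. We call the fish in $\mathcal F=\{i:\mathcal N_{a,i}\ne\emptyset\}$ *followers*.

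Put $y_i=PV_i$, $z_i=PA_i$, and $\nu=\xi Pu$. Linearizing (1) at a steady school gives
$$
\begin{aligned}
m_i\,y_i(k+1)&=\sum_{j\in\mathcal N_{o,i}}y_j(k)+\eta z_i(k)+\nu(k),\\
z_i(k+1)&=z_i(k)+h\sum_{j\in\mathcal N_{a,i}}K_{ij}\bigl(y_j(k)-y_i(k)\bigr)\qquad(i\in\mathcal F).
\end{aligned}\tag{4}
$$
Here $z_i=0$ for $i\notin\mathcal F$, and
$$
K_{ij}=\frac{I-b_{ij}b_{ij}^\top}{\|x_j-x_i\|},\qquad b_{ij}=P\phi(x_j-x_i).
$$

Write (4) as $w(k+1)=\mathsf Aw(k)+\mathsf B\nu(k)$, with $w=(y,(z_i)_{i\in\mathcal F})$. For $\omega\in\mathbb R^2$, let $\mathsf J\omega$ be the state with $y_i=\omega$ and $z_i=a_i\omega$. It represents a common change of heading, and $\mathsf A\mathsf J=\mathsf J$.

**Definition 3.1.** A steady school is *stable* if the eigenvalue $1$ of $\mathsf A$ has algebraic multiplicity two and all other eigenvalues lie in the open unit disc. Its *turning gain* is the matrix $G\in\mathbb R^{2\times2}$ such that $\mathsf A^k\mathsf B\to\mathsf JG$.

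Thus a pulse $\nu$ eventually changes every heading in (4) by $G\nu$. For the nonlinear model (1), started at the steady school with constant $u$, the chain rule and two summations give
$$
P\,\frac{\partial c(k)}{\partial\xi}\Big|_{\xi=0}=\frac{hk^2}{2}\bigl(G+o(1)\bigr)Pu\qquad(k\to\infty).\tag{5}
$$

## 4. Limits of Reduced-Order Models

### 4.1 Matrix-Valued Weight

Define a block Laplacian $L$ in which followers use only their attraction edges:
$$
(Ly)_i=\begin{cases}\sum_{j\in\mathcal N_{o,i}}(y_i-y_j),& i\notin\mathcal F,\\[2pt]
\eta h\sum_{j\in\mathcal N_{a,i}}K_{ij}(y_i-y_j),& i\in\mathcal F.\end{cases}
$$
For a row $\Gamma=[\Gamma_1\ \cdots\ \Gamma_N]$ of $2\times2$ matrices, put
$$
M=\sum_{i\notin\mathcal F}n_i\Gamma_i+\eta\sum_{i\in\mathcal F}a_i\Gamma_i,\qquad \Xi=\sum_{i\notin\mathcal F}\Gamma_i.
$$

**Theorem 4.1.** For a stable steady school, there is $\Gamma$ with $\Gamma L=0$ and $M$ invertible. For any such $\Gamma$, we have $G=M^{-1}\Xi$.

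**Corollary 4.2.** Consider a stable steady school.

(a) If it has no followers, then $G=\bigl(\sum_i\beta_i/n_i\bigr)I$.

(b) If it lies in a plane parallel to $e$, then $G$ is symmetric and positive semidefinite.

*Proof.* Both results are proved in Appendix A. ∎

Part (a) shows that the centrality coefficient in (3) is the exact long-run gain when attraction is inactive. A reversed response therefore needs both attraction and three dimensions.

### 4.2 Arbitrary Gains with Identical Data

The following is our main result.

**Theorem 4.3.** Assume (2). Let $\mathcal S$ be a finite set of real $2\times2$ matrices whose eigenvalues all have real parts less than $39/122$. Then there are stable steady schools, one for each $G\in\mathcal S$, that have the same size and the same reduced data, and whose turning gains are the prescribed matrices. The total centrality $\sum_{i\in\mathcal F}\beta_i$ of the followers can be made arbitrarily small.

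*Proof.* The schools are constructed in Section 5 and analyzed in Appendix B. ∎

These schools satisfy the hypotheses of the centrality error bound in [1]. At a steady school, Jensen's inequality shows that this bound is at most
$$
4\sum_i\beta_i\,\|\eta A_i+\xi u\|^2/n_i^2 .
$$
In our schools this is $O(\xi^2+\sum_{i\in\mathcal F}\beta_i)$, with an absolute constant. An arbitrarily small one-step error bound is thus compatible with each of the gains $I/4$, $0$, and $-I$.

### 4.3 Prediction and Control

For our schools and a constant $u\perp e$, the model (3) predicts, to first order in $\xi$, a displacement along $u$ between $0$ and $hk^2\xi/2$. This holds for all nonnegative weights summing to one. The error can exceed this scale by any factor, for any predictor.

**Corollary 4.4.** Assume (2), and let $\Lambda>0$ and $u\perp e$ be fixed. There are two stable steady schools with the same reduced data and the following property. For every large $k$ and all sufficiently small $\xi>0$, depending on $k$, any prediction $\hat c(k)$ computed from the initial reduced data and the stimulus satisfies
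$$
\|\hat c(k)-c(k)\|\ge\Lambda hk^2\xi
$$
for at least one of the two schools.

*Proof.* Take $\mathcal S=\{0,-5\Lambda I\}$. By (5), the two mass centers are at least $2\Lambda hk^2\xi$ apart for such $k$ and $\xi$. The two predictions coincide. ∎

The next result concerns the nonlinear model over infinite time.

**Theorem 4.5.** Consider a stable steady school whose gain has only eigenvalues with negative real parts. Such schools exist under (2). For every sufficiently small $\xi>0$:

(a) Under the constant stimulus $u=-e$, every trajectory of (1) starting close enough to the school satisfies $V_i(k)\to e$ exponentially, and $x_i(k)-khe$ converges for all $i$.

(b) Under the constant stimulus $u=e$, the steady motion is linearly unstable.

*Proof.* See Appendix C. ∎

For example, suppose the reference set is a plane perpendicular to $e$ and behind the school. Pointing the stimulus straight at it makes the tracking error grow linearly, for an open set of initial states.

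Finally, consider tracking the line $\mathbb Re$. As in [1], let the controller observe the school every $T$ steps and hold the stimulus in between. We allow it to read $Pc$ and the entire state $w$, and to keep a state $\zeta$ of any finite dimension:
$$
\zeta^+=E_1Pc+E_2w+E_3\zeta,\qquad \nu=F_1Pc+F_2w+F_3\zeta.\tag{6}
$$
The matrices are constant, and $+$ denotes the next observation time. The plant is (4) together with $Pc(k+1)=Pc(k)+(h/N)\sum_iy_i(k)$.

**Theorem 4.6.** Take two stable steady schools with the same reduced data and with gains $I/4$ and $\operatorname{diag}(1,-1)/4$. For every $T\ge1$, each of the two linearized plants is asymptotically stabilized by some controller (6). No controller (6) asymptotically stabilizes both.

*Proof.* See Appendix C. ∎

## 5. Construction

### 5.1 Geometry

Assume (2). We describe a position by its *depth*, measured along $-e$, and its lateral offset from a fixed axis parallel to $e$. Let $b_\vartheta\in e^\perp$ be the unit vector of azimuth $\vartheta$. Since $\psi=3\pi/4$, a fish sees a fish behind it exactly when their lateral distance is at least their difference in depth.

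From front to back, the school consists of $s$ *head cells*, $r$ *modules*, and a *tail* of $\ell$ fish. Head cells and modules are called *blocks*. The first and last fish of a block are its *joints*, and consecutive blocks share a joint. We denote the first fish of the school by $o_0$.

In the tables, depths are measured from the front joint. The last column is used in Section 5.2. A head cell is as follows.

| fish | depth | offset | orientation neighbors in the block | weight |
|---|---|---|---|---|
| $o$ | $0$ | $0$ | $p^+,p^-$ | $13I$ |
| $p^\pm$ | $510$ | $\pm520b_0$ | $o,q,o'$ | $9I$ |
| $q$ | $510$ | $0$ | $o,p^+,p^-$ | $8I$ |
| $o'$ | $1020$ | $0$ | $p^+,p^-,q$ | $6I$ |

Each module has its own parameters $\vartheta\in\mathbb R$ and $d\in[795,805]$.

| fish | depth | offset | orientation neighbors in the block | weight |
|---|---|---|---|---|
| $o$ | $0$ | $0$ | $p^+,p^-$ | $(77I+3H)/6$ |
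| $p^\pm$ | $510$ | $\pm520b_\vartheta$ | $o,q,o'$ | $9I$ |
| $q$ | $1310-d$ | $0$ | $o,p^+,p^-$ | $\frac{23}3I+H$ |
| $o'$ | $1020$ | $0$ | $p^+,p^-,q,p'$ | $5I$ |
| $f$ | $1310$ | $0$ | $o',p'$ | $3\kappa^{-1}$ |
| $p'$ | $1530$ | $520b_0$ | $o',f,o''$ | $2I$ |
| $o''$ | $2040$ | $0$ | $f,p'$ | $I$ |

Let $t_0$ be the last joint. For $1\le j\le\ell$, the tail fish $t_j$ lies $510j$ behind $t_0$, with offset $520b_0$ for odd $j$ and $0$ for even $j$. The fish $t_{j-1}$ and $t_j$ are mutual orientation neighbors.

The neighbor sets follow from three facts. A depth difference of $510$ with lateral distance $520$ gives a mutually visible pair at distance less than $729$. The fish $p^+$ and $p^-$ are $1040$ apart. Apart from these, the listed pairs, and the pairs $(f,p^\pm)$ and $(f,q)$, any two fish differ in depth by at least $1015$.

The fish $f$ is at distance $d$ from $q$ and at distance $R=\sqrt{800^2+520^2}\approx954.1$ from $p^\pm$. It lies in the blind zones of all three. Hence the fish $f$ are the only followers, and
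$$
\mathcal N_{a,f}=\{p^+,p^-,q\},\qquad A_f=(1+2\sigma)e,\qquad\sigma=800/R.
$$
The school is therefore steady. Once it is translated so that $c=0$, **its reduced data depend only on $(s,r,\ell)$**.

We have $K_{fq}=I/d$ and $K_{fp^\pm}=(I-(1-\sigma^2)b_\vartheta b_\vartheta^\top)/R$. The matrices in the table are
$$
\kappa=h(K_{fq}+2K_{fp^+}),\qquad H=h\kappa^{-1}K_{fq}.
$$
The eigenvalues of the symmetric matrix $H$ are $(1+2\sigma^2d/R)^{-1}$ along $b_\vartheta$ and $(1+2d/R)^{-1}$ across it. They are distinct, lie in $(1/3,1/2)$, and strictly decrease with $d$.

### 5.2 Weights

Let the *flow* along an edge $(i,j)$ of $L$ be $\Gamma_i$ times the edge weight. Then $\Gamma L=0$ says that inflow equals outflow at each fish.

The tabulated weights balance the flows within each block. In a head cell, the balances at $o$, $p^\pm$, $q$, $o'$ are
$$
26=18+8,\qquad27=13+8+6,\qquad24=18+6,\qquad18=18.
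$$
In a module, $f$ receives $2I+I$, and sends $3H$ to $q$ and $\frac32(I-H)$ to each of $p^\pm$. The balances at $o''$, $p'$, $o'$ are $2=2$, $6=5+1$, and $20=18+2$. Omitting $I$, those at $q$, $o$, $p^\pm$ are
$$
23+3H=18+5+3H,\qquad \tfrac{77+3H}3=18+\tfrac{23}3+H,
$$
$$
27=\tfrac{77+3H}6+\tfrac{23}3+H+5+\tfrac32(1-H).
$$

Left multiplication preserves balance, so we may match the blocks at their joints, starting from $\Gamma_{o_0}=I$. Constant weights balance the tail. This gives $\Gamma L=0$, with
$$
\Gamma_{t_j}=(6/13)^sZ_1\cdots Z_r,\qquad Z=Z(\vartheta,d)=6(77I+3H)^{-1},\tag{7}
$$
where $Z_1,\dots,Z_r$ belong to the successive modules.

Fix $r$ and let $s\to\infty$. The modules contribute $O((6/13)^s)$ to $M$ and $\Xi$. By geometric summation, the contributions of the head tend to $M_0I$ and $\Xi_0I$, where
$$
M_0=\frac{26+54+24+18}{7}=\frac{122}7,\qquad \Xi_0=\frac{13+18+8}7=\frac{39}7.
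$$
If the total tail weight $\ell\,\Gamma_{t_0}$ tends to a matrix $X$, then
$$
M\to M_0I+2X,\qquad\Xi\to\Xi_0I+X.\tag{8}
$$

This is the mechanism. The factors in (7) are positive definite but do not commute, so twisting the modules can make $X=-xI$. The limiting gain is then $(\Xi_0-x)/(M_0-2x)$ times the identity, which is negative for $39/7<x<61/7$. Appendix B shows that the school is stable in this range when $s$ is large.

### 5.3 Discussion

The construction is not economical. Each $Z$ has condition number about $1.003$, so many modules are needed, and $\ell$ is exponential in $r+s$. The horizons in Corollary 4.4 and the admissible sensitivities depend on the school. We make no claim for the value $\xi=10$, the random rotations, or the compact schools simulated in [1], and our results do not conflict with those simulations.

Theorem 4.6 concerns linear time-invariant feedback. It does not cover the nonsmooth MPC law of [1], adaptive schemes that learn the sign of the gain [16], or controllers that use all positions. Indeed, Theorem 4.1 recovers the gain from the positions by solving one linear system. The information missing from the reduced data is the matrices $K_{ij}$.

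## 6. Conclusion

For stable aligned schools without attraction, eigenvector centrality gives the exact long-run response to a weak stimulus. With attraction in three dimensions, no function of the reduced data determines even its sign, although the one-step error bound may be arbitrarily small. A long-horizon prediction guarantee must therefore restrict the school or retain more of its geometry. It remains open how small a fleeing school can be, and whether one can persist under noise.

## Appendix A. Proofs of Theorem 4.1 and Corollary 4.2

For a steady school and any $\Gamma$ with $\Gamma L=0$, define
$$
\mathsf Qw=\sum_{i\notin\mathcal F}n_i\Gamma_iy_i+\eta\sum_{i\in\mathcal F}\Gamma_iz_i.
$$
By (4), one step changes $n_iy_i$ by $\nu-(Ly)_i$ for $i\notin\mathcal F$, and changes $\eta z_i$ by $-(Ly)_i$ for $i\in\mathcal F$. Therefore
$$
\mathsf{QA}=\mathsf Q,\qquad\mathsf{QB}=\Xi,\qquad\mathsf{QJ}=M.\tag{9}
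$$
If the school is stable, applying $\mathsf Q$ to $\mathsf A^k\mathsf B\to\mathsf JG$ gives $MG=\Xi$.

Since $L$ annihilates constant vectors, we can choose $\Gamma$ of rank two. Then $\mathsf Q$ has rank two. Moreover $\mathsf Q=\mathsf Q\lim_k\mathsf A^k$, and the range of this limit is that of $\mathsf J$. Hence $M=\mathsf{QJ}$ is invertible. This proves Theorem 4.1.

For Corollary 4.2(a), take $\Gamma_i=(\beta_i/n_i)I$, which gives $\Gamma L=0$ and $M=I$.

For (b), all $K_{ij}$ are diagonal with nonnegative entries in one orthonormal basis. Thus (4) splits into two scalar systems, each with a simple eigenvalue $1$. Consider either one. Eliminating $z$ shows that its characteristic polynomial is $\det L(\lambda)/\prod_im_i$, where
$$
(L(\lambda)y)_i=(Ly)_i+(\lambda-1)\begin{cases}n_iy_i,&i\notin\mathcal F,\\ m_i\lambda y_i-\sum_{j\in\mathcal N_{o,i}}y_j,&i\in\mathcal F.\end{cases}
$$
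By the matrix-tree theorem, $\operatorname{adj}L=\mathbf 1\gamma$ for a row $\gamma\ge0$ with $\gamma L=0$. Use $\gamma$ as the scalar weight. Then $\Xi\ge0$, and Jacobi's formula gives
$$
\frac{d}{d\lambda}\det L(\lambda)\Big|_{\lambda=1}=\gamma L'(1)\mathbf 1=M.
$$
The characteristic polynomial is monic, has a simple root at $1$, and has no larger real root. Hence $M>0$, and the corresponding diagonal entry $\Xi/M$ of $G$ is nonnegative. ∎

## Appendix B. Proof of Theorem 4.3

We first show that the product in (7) can be prescribed.

**Lemma B.1.** Given finitely many real $2\times2$ matrices with positive determinants, there are $r$ and $\rho>0$ with the following property. For $X$ in a neighborhood of each given matrix, the parameters of $r$ modules can be chosen continuously in $X$ so that $Z_1\cdots Z_r=\rho X$.

*Proof.* Put $\Delta(d)=\det Z(\vartheta,d)$. This is continuous and strictly increasing in $d$, and
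$$
Z(\vartheta,d)\,Z(\vartheta+\pi/2,d)=\Delta(d)I.\tag{10}
$$
Let $S_\vartheta=Z(\vartheta,800)/\sqrt{\Delta(800)}$, and let $\mathcal H$ be the set of products of an even number of these matrices. By (10), $\mathcal H$ is a subgroup of $SL_2(\mathbb R)$. It is closed under transposition and under conjugation by rotations.

Let $Y_\vartheta=S_0S_\vartheta$. The matrices $Y_\vartheta^\top Y_\vartheta\in\mathcal H$ pass continuously from $S_0^4\ne I$ at $\vartheta=0$ to $I$ at $\vartheta=\pi/2$. Their powers and rotations give all symmetric positive definite matrices of determinant one.

It follows that $\mathcal H$ contains the orthogonal polar factor of $Y_\vartheta$. This factor is continuous in $\vartheta$ and equals $I$ at $0$. It differs from $I$ at $\pi/4$, because $S_0$ and $S_{\pi/4}$ do not commute. So $\mathcal H$ contains an arc of rotations, hence all rotations. By polar decomposition, $\mathcal H=SL_2(\mathbb R)$.

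The countably many smooth product maps $\mathbb R^{2j}\to SL_2(\mathbb R)$ thus cover their target. By Sard's theorem, one of them is a submersion at some point, and so has a continuous local right inverse. Prefixing a fixed product moves this local inverse to any desired point of $SL_2(\mathbb R)$. Near each given matrix, we can therefore represent $X/\sqrt{\det X}$ continuously. Padding by (10) gives these representations a common length $2j$.

Now append $j'$ pairs (10), with $d$ chosen so that
$$
\bigl(\Delta(d)/\Delta(800)\bigr)^{j'}=\sqrt{\det X}.
$$
For large $j'$, this determines $d\in[795,805]$ continuously near every given matrix. Take $r=2(j+j')$ and $\rho=\Delta(800)^{j+j'}$. ∎

We next bound any eigenvector that could cause instability.

**Lemma B.2.** For a school of Section 5, let $\mathsf Aw=\lambda w$ with $\lambda\in\mathbb C$ and $|\lambda|\ge1$. Then $\|y_i\|\le C\|y_{o_0}\|$ for all $i$, where $C$ depends only on $r$. Moreover, $y_{t_j}=\chi_jy_{t_0}$ for scalars $|\chi_j|\le1$ satisfying
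$$
(\lambda-1)\sum_{j=1}^\ell n_{t_j}\chi_j=1-\chi_1,\qquad|1-\chi_1|^2\le(|\lambda|+3)\,|\lambda-1|.\tag{11}
$$

*Proof.* Write $[i]=\|y_i\|$. Every non-follower satisfies
$$
n_i[i]\le\sum_{j\in\mathcal N_{o,i}}[j].\tag{12}
$$
For a joint $o$, let $E(o)$ be the sum of $[j]-[o]$ over its orientation neighbors $j$ behind it. We work from the back of the school to the front.

*Tail.* Define $T_0=1$, $T_1=\lambda$, and $T_{j+1}=2\lambda T_j-T_{j-1}$. By induction, $|T_j|$ is nondecreasing. The tail equations give $y_{t_j}=T_{\ell-j}y_{t_\ell}$. Hence we may take $\chi_j=T_{\ell-j}/T_\ell$, and $E(t_0)\le0$.

Summing the tail equations for the $\chi_j$ gives the identity in (11). Also, $\chi_{j-1}^2-2\lambda\chi_{j-1}\chi_j+\chi_j^2$ does not depend on $j$. Comparing $j=1$ with $j=\ell$ gives
$$
(1-\chi_1)^2=2(\lambda-1)\chi_1+(1-\lambda^2)\chi_\ell^2,
$$
which proves the inequality in (11).

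*Front part of a block.* Put $[p]=\max([p^+],[p^-])$. By (12), $3[p]\le[o]+[q]+[o']$ and $3[q]\le[o]+2[p]$. Hence
$$
7[p]\le4[o]+3[o'],\qquad7[q]\le5[o]+2[o'],\qquad E(o)\le\tfrac67([o']-[o]).\tag{13}
$$

*Follower.* Put $m=m_f=3+2\sigma>4.6$. Eliminating $z_f$ gives
$$
\bigl(m\lambda(\lambda-1)I+\kappa\bigr)y_f=(\lambda-1)(y_{o'}+y_{p'})+\kappa\Bigl(Hy_q+\tfrac12(I-H)(y_{p^+}+y_{p^-})\Bigr).
$$
Each eigenvalue $\mu$ of the symmetric matrix $\kappa$ lies in $(0,0.02)$. Therefore
$$
m\lambda(\lambda-1)+\mu=m(\lambda-\epsilon)(\lambda-1+\epsilon),\qquad m\epsilon(1-\epsilon)=\mu,\quad0<\epsilon<0.01.
$$
For $|\lambda|\ge1$ we have $|\lambda-\epsilon|\ge1-\epsilon$, $|\lambda-1+\epsilon|\ge\epsilon$, and
$$
|\lambda-1+\epsilon|^2-(1-\epsilon)|\lambda-1|^2=\epsilon(|\lambda|^2-1+\epsilon)\ge0.
$$
Thus $|m\lambda(\lambda-1)+\mu|\ge\max(\mu,4|\lambda-1|)$. Since $\|H\|\le1/2$ and $\|I-H\|\le2/3$, we obtain, using (13),
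$$
[f]\le\tfrac14([o']+[p'])+\tfrac12[q]+\tfrac23[p]\le\tfrac14\bigl(3[o]+3[o']+[p']\bigr).\tag{14}
$$

*Module.* Suppose $E(o'')\le[o'']/2$. Then (12) at $o''$ gives $[o'']\le\frac23([p']+[f])$. Next, (12) at $p'$ gives $7[p']\le3[o']+5[f]$. With (14), this yields
$$
23[p']\le15[o]+27[o'].
$$
By (12) at $o'$ and (13), we also have $20[o']\le13[o]+7[p']$. Together these give $271[o']\le404[o]$, so $[o']\le\frac32[o]$.

Substituting back, every fish in the module has $[i]\le4[o]$, and $E(o)\le\frac37[o]\le[o]/2$. The hypothesis thus propagates through all modules.

*Head cell.* Suppose $E(o')\le\delta[o']$ with $0\le\delta\le1/2$. By (12) at $o'$ and (13), $(13-7\delta)[o']\le13[o]$. Hence every fish in the cell has $[i]\le(1+\delta)[o]$, and
$$
E(o)\le\frac{6\delta}{13-7\delta}[o]\le\frac{12}{19}\,\delta\,[o].
$$
The lemma follows with $C=4^r\prod_{j\ge0}\bigl(1+\frac12(12/19)^j\bigr)$. ∎

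We can now prove stability.

**Proposition B.3.** Fix $r$. Consider a sequence of schools of Section 5, with arbitrary module parameters, such that $s\to\infty$ and $\ell\,\Gamma_{t_0}\to X$. Suppose $X$ is invertible and has spectral radius less than $M_0/2$. Then the schools are eventually stable, and their gains converge to $(M_0I+2X)^{-1}(\Xi_0I+X)$.

*Proof.* By (8), $M$ is eventually invertible, and the limit of the gains will follow from Theorem 4.1. By (9), the state space is the direct sum of the invariant subspaces $\operatorname{ran}\mathsf J$ and $\ker\mathsf Q$.

Suppose stability fails infinitely often. Along a subsequence, there are then complex $w\ne0$ and $\lambda$ with
$$
\mathsf Aw=\lambda w,\qquad\mathsf Qw=0,\qquad|\lambda|\ge1.
$$
By (4), $y=0$ would imply $z=0$. Lemma B.2 therefore lets us normalize $\|y_{o_0}\|=1$, and all $y_i$ are then uniformly bounded. The equation at $o_0$ bounds $\lambda$, and (4) then bounds all $z_i$. Pass to a subsequence along which $\lambda\to\lambda_*$ and $y_i\to y_i^*$ for each fixed fish of the infinite head.

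*Step 1: the head moves as one.* Let $W$ be the transition matrix of the random walk on the orientation network of the infinite head. It is irreducible and has cycles of lengths two and three. By Section 5.2, it has the finite invariant measure $n_i\Gamma_i$, identifying the scalar matrices $\Gamma_i$ with numbers. Since $y^*$ is bounded, $W^ky^*$ converges pointwise to a constant.

But $W^ky^*=\lambda_*^ky^*$, with $|\lambda_*|\ge1$ and $y^*_{o_0}\neq0$. Hence $\lambda_*=1$, and all $y_i^*$ equal one unit vector $\omega\in\mathbb C^2$.

Put $\bar\chi=(2\ell)^{-1}\sum_{j=1}^\ell n_{t_j}\chi_j$, so that $|\bar\chi|\le1$. By dominated convergence, $\mathsf Qw=0$ becomes
$$
M_0\,\omega+2\bar\chi\,Xy_{t_0}=o(1).\tag{15}
$$

*Step 2: the last joint follows the head.* By (15), $\bar\chi$ stays away from zero. The two relations in (11) then give $|\lambda-1|=O(\ell^{-2})$ and $|1-\chi_1|=O(\ell^{-1})$.

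For a joint $o$, let $\Phi(o)$ be the sum of $y_j-y_o$ over its orientation neighbors behind it. We have just shown that $\Phi(t_0)=O(\ell^{-1})$. The eigenvector equations also give $(Ly)_i=O(|\lambda-1|)$, uniformly in $i$.

Take a block with front joint $o$ and rear joint $\tilde o$. The rows of $L$ at its fish other than $o$ form a square linear system for the differences $y_i-y_o$. The right-hand side is $O(\|\Phi(\tilde o)\|+|\lambda-1|)$.

This system is invertible. Its homogeneous version is the case $\lambda=1$, $y_o=0$ of a block with nothing behind it, and the block estimates in Lemma B.2 force the zero solution. The inverse is uniformly bounded, by continuity and compactness in $(\vartheta\bmod 2\pi,d)$. Hence
$$
\|y_{\tilde o}-y_o\|+\|\Phi(o)\|=O\bigl(\|\Phi(\tilde o)\|+|\lambda-1|\bigr).
$$
For a head cell, sum the rows with the weights in its table. The internal flows cancel, leaving
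$$
\Phi(o)=\tfrac6{13}\Phi(\tilde o)+O(|\lambda-1|).
$$
Since $r$ is fixed, $\Phi=O(\ell^{-1})$ uniformly over all joints. Therefore $y_{t_0}-y_{o_0}=O((s+r)/\ell)$. This tends to zero, because (7) and $X\neq0$ force $\ell$ to grow exponentially in $s$.

*Step 3: contradiction.* Pass to a subsequence with $\bar\chi\to\chi_*$. Then (15) gives $M_0\omega+2\chi_*X\omega=0$ with $|\chi_*|\le1$. So $X$ has an eigenvalue of modulus at least $M_0/2$, contrary to the assumption. ∎

We now prove Theorem 4.3. Let $g_0=\Xi_0/M_0=39/122$. For a real matrix $G$ whose eigenvalues have real parts less than $g_0$, put
$$
X(G)=M_0(G-g_0I)(I-2G)^{-1}.
$$
Both matrix factors have positive determinant. The eigenvalues of $2X(G)/M_0$ are $(g-g_0)/(1/2-g)$, where $g$ runs over the eigenvalues of $G$. Their moduli are less than one, since $\operatorname{Re}g<g_0<1/2$. Direct substitution gives
$$
(M_0I+2X(G))^{-1}(\Xi_0I+X(G))=G.
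$$

Apply Lemma B.1 to the matrices $X(G)$ with $G\in\mathcal S$. For $G'$ in a small closed ball $U_G$ about $G$, it gives module parameters, continuous in $G'$, with $Z_1\cdots Z_r=\rho X(G')$. Take $\ell=\lceil(13/6)^s/\rho\rceil$. Then $\ell\,\Gamma_{t_0}\to X(G')$ uniformly on $U_G$.

Proposition B.3 applies along every convergent sequence in $U_G$. By compactness, all these schools are stable for large $s$, and their gains $\Psi_s(G')$ converge to $G'$ uniformly. By Theorem 4.1, $\Psi_s$ is continuous.

For large $s$, the map $G'\mapsto G+G'-\Psi_s(G')$ therefore sends $U_G$ continuously into itself. By Brouwer's theorem it has a fixed point, and the corresponding school has gain exactly $G$. One triple $(s,r,\ell)$ serves all of $\mathcal S$, so the reduced data agree.

Finally, $(\beta_i/n_i)_i$ is a left null vector of the orientation Laplacian, and it too can be assembled block by block. On the head it is proportional to $\Gamma$. Hence $\sum_{i\in\mathcal F}\beta_i=O((6/13)^s)$ for fixed $r$. ∎

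## Appendix C. Proofs of Theorems 4.5 and 4.6

*Proof of Theorem 4.5.* Existence follows from Theorem 4.3. For $u=-e$ and $\xi<\min_im_i$, the steady motion still solves (1). Its linearization $\mathsf A_\xi$ is obtained by replacing $m_i$ with $m_i-\xi$ in (4). At $\xi=0$ we have $(\partial_\xi\mathsf A_\xi)\mathsf J=\mathsf B$.

By first-order perturbation of a semisimple eigenvalue [17, Chapter II], the two eigenvalues near $1$ are $1+\xi g+o(\xi)$. Here $g$ runs over the eigenvalues of $M^{-1}\mathsf{QB}=G$. Thus $\mathsf A_\xi$ has spectral radius less than one for small $\xi>0$. Replacing $\xi$ by $-\xi$ proves (b).

For (a), fix such a $\xi$ and a norm in which $\mathsf A_\xi$ is a contraction. Along a trajectory of (1), form $w$ from the actual values $PV_i$ and $PA_i$. Put $\delta_i(k)=x_i(k)-x_i^*-khe$, where $x^*$ is the steady configuration.

Near the steady motion, the neighbor sets are constant and the turning limit is inactive. The identity $PD_i=\sum_{j\in\mathcal N_{o,i}}y_j+\eta z_i$ is exact, and $\|D_i\|=m_i-\xi+O(\|w\|+\|\delta\|)$. Together with Taylor's formula for $A_i$, this gives
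$$
w(k+1)=\mathsf A_\xi w(k)+O\bigl(\|w(k)\|(\|w(k)\|+\|\delta(k)\|)\bigr),
$$
$$
\|\delta(k+1)-\delta(k)\|\le C\|w(k)\|.
$$
Hence there are $\varepsilon>0$ and $\varrho<1$ such that $\|w(k+1)\|\le\varrho\|w(k)\|$ whenever $\|w(k)\|,\|\delta(k)\|\le\varepsilon$.

If $\|w(0)\|\le\varepsilon$ and $\|\delta(0)\|+C\|w(0)\|/(1-\varrho)\le\varepsilon$, these bounds persist by induction. Then $w\to0$ exponentially and $\delta$ converges. ∎

*Proof of Theorem 4.6.* For either school, write $w=\mathsf J\omega+w'$ with $w'\in\ker\mathsf Q$. By (9), the sampled plant has the form
$$
(Pc)^+=Pc+hT\omega+\mathsf Cw'+\mathsf D\nu,\qquad\omega^+=\omega+TG\nu,\qquad w'^{+}=\mathsf A'w'+\mathsf B'\nu,
$$
where $\mathsf A'$ has spectral radius less than one.

Let $\mathsf A_{\rm cl}$ be the closed-loop matrix. Keeping $\nu$ as an extra variable, the Schur complement formula gives
$$
\det(I-\mathsf A_{\rm cl})=\det\begin{bmatrix}
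0&-hTI&-\mathsf C&-\mathsf D&0\\
0&0&0&-TG&0\\
0&0&I-\mathsf A'&-\mathsf B'&0\\
-F_1&*&*&I&-F_3\\
-E_1&*&*&0&I-E_3
\end{bmatrix}.
$$
Exchanging the first and fourth block columns, both of width two, makes this matrix block triangular. Therefore
$$
\det(I-\mathsf A_{\rm cl})=\bigl(h^2T^4\det(I-\mathsf A')\det G\bigr)\,\det\begin{bmatrix}-F_1&-F_3\\-E_1&I-E_3\end{bmatrix}.
$$

The last factor depends only on the controller, and $\det(I-\mathsf A')>0$. The two gains have determinants of opposite signs. Hence $\det(I-\mathsf A_{\rm cl})\le0$ for one of the schools, and its closed loop has a real eigenvalue at least $1$.

The factor in parentheses is also, up to sign, a maximal minor of the plant's Hautus matrix at $1$. It is nonzero, and $1$ is the plant's only eigenvalue outside the open unit disc. Each plant alone is therefore stabilizable by state feedback. ∎
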